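\documentclass{article}
\usepackage[height=9in,width=6.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\mx}[1]{{\mathsf{#1}}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}\,}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\jopt}{J_{\mathrm{OPT}}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Four-Point Proof of the Approximation Guarantee\\ for Tensor Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\hrule

\begin{abstract}
Tensor clustering extends k-means and co-clustering to arrays of any order. Jegelka, Sra and Banerjee showed that clustering an order-$m$ tensor $t$ dimensions at a time loses a factor of at most $m/t$ for squared Euclidean distance, and at most $2m/t$ for any metric. They prove the two cases by different recursions. We give one short proof of both. The average divergence between two random entries of a block is subadditive over the dimensions, because the diagonals of a quadrilateral together cost no more than its sides. Comparing this average with the clustering objective gives exactly the two stated constants. The proof uses no multilinear algebra and constructs no intermediate cluster centers.
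\end{abstract}

\section{Introduction}
The k-means problem asks for a partition of vectors into groups that lie close to their centers. Three of its extensions concern us here:
\begin{itemize}
\setlength{\itemsep}{-1pt}
\item \emph{Metric and Bregman clustering}~\cite{bregman}, which change the measure of closeness;
\item \emph{Co-clustering}~\cite{adk,phg}, which partitions both the rows and the columns of a matrix and represents each resulting block by one number;
\item \emph{Tensor clustering}~\cite{jsb}, which does the same along all $m$ dimensions of an array.
\end{itemize}
A natural algorithm for the last two problems clusters each dimension separately and combines the partitions. For matrices it was analyzed by Puolam\"aki et al.~\cite{phg} and Anagnostopoulos et al.~\cite{adk}. Given a one-dimensional $\alpha_1$-approximation, both obtain the factor $2\alpha_1$ for squared Euclidean distance. The former also obtain $(1+\sqrt2)\alpha_1$ for binary matrices under $\ell_1$, and the latter $3\alpha_1$ for $\ell_p$ norms. Jegelka, Sra and Banerjee~\cite[Theorem~3.1]{jsb} proved the guarantee for tensors of every order and for every metric; see also~\cite{jsbalt}.

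The Euclidean proof in~\cite{jsb} uses projection matrices, a Pythagorean lemma and a dyadic recursion over the dimensions. It can be replaced by the short telescoping argument for orthogonal projections that is standard for the higher-order SVD~\cite{hosvd,sthosvd}. That argument needs an inner product, so metrics still require the second proof of~\cite{jsb}, which removes one dimension at a time and builds an auxiliary tensor of centers at each step. This pair of arguments is the simplest earlier route to the full theorem that we know.

\subsection{Contributions}
We replace the pair by a single argument. The idea is to measure a clustering by the distances \emph{between entries} of a block, and to pass to centers only at the two ends of the proof. Combining two clusterings then takes one application of a four-point inequality, which holds for metrics and squared distances alike. The number of groups of dimensions need not be a power of two, and the groups may differ in size.

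The ingredients are classical, and we prove each of them below. The four-point inequality and its iteration over the coordinates of a cube come from Enflo's work on roundness~\cite{enflo}; Lemma~\ref{lem:sub} is an averaged form of his argument. For squared distances that lemma gives the Efron--Stein--Steele inequality~\cite{es,steele}, and the swapping symmetry in its proof is also used in that setting by Baslingker and Vir\'ag~\cite{bv}. The comparison of pairs with centers in Lemma~\ref{lem:pairs} is folklore. Our contribution is the observation that these facts give the entire tensor clustering theorem at once.

We also recover the Bregman and Hilbertian extensions of~\cite{jsb}, and correct a footnote of that paper on relaxed metrics.

\section{Background}

\subsection{Tensors}
Write $[n]=\{1,\ldots,n\}$. An order-$m$ tensor $\mx A\in\reals^{n_1\times\cdots\times n_m}$ has an entry $a(u)$ at each of the $N=n_1\cdots n_m$ positions $u\in[n_1]\times\cdots\times[n_m]$.

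\subsubsection*{Divergence}
Entries are compared by a scalar divergence $d(x,y)\ge0$. The two kinds of divergence in the main theorem are symmetric and share the following property.

\begin{proposition}[Four points]
\label{prop:four}
If $d(x,y)=(x-y)^2$ or $d$ is a metric, then
\begin{equation}
\label{eq:four}
d(w,y)+d(x,z)\ \le\ d(w,x)+d(x,y)+d(y,z)+d(z,w).
\end{equation}
\end{proposition}
\begin{proof}
For squared distances, the right side minus the left is $(w-x+y-z)^2$. For a metric, each diagonal is bounded by both of the two-sided paths between its ends, hence by half the right side.
\end{proof}

\subsection{Tensor clustering}
A clustering $\C$ partitions each index set $[n_i]$ into at most $k_i$ nonempty clusters. Its \emph{blocks} are the products $B=I_1\times\cdots\times I_m$ of one cluster from each dimension, and its objective is
\begin{equation}
\label{eq:obj}
J(\C)=\frac1N\sum_{B}\ \inf_{\mu}\sum_{u\in B}d(a(u),\mu).
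\end{equation}
This is the objective of~\cite{jsb} divided by $N$, which changes no approximation ratio. Let $\jopt(m)$ be its minimum over all clusterings.

For $S\subseteq[m]$, the \emph{sub-clustering} $\C_S$ keeps the partitions of $\C$ in the dimensions of $S$ and splits every other dimension into singletons. Thus $\C_{[m]}=\C$. We define $J(\C_S)$ by~\eqref{eq:obj} as well. Every block of $\C_S$ lies in a block of $\C$ and may reuse its center, so
\begin{equation}
\label{eq:refine}
J(\C_S)\le J(\C).
\end{equation}

\section{Algorithm and Analysis}
Partition the dimensions into groups $S_1,\ldots,S_r$. The algorithm CoTeC of~\cite{jsb} is as follows.

\medskip
\noindent\fbox{\begin{minipage}{0.96\linewidth}
\begin{enumerate}
\item For each $j$, cluster $\mx A$ along the dimensions in $S_j$ only.
\item Return the clustering $\C$ formed by all these partitions, with optimal block centers.
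\end{enumerate}
\end{minipage}}
\medskip

\noindent Step~1 has \emph{guarantee} $\alpha$ if $J(\C_{S_j})\le\alpha J(\F_{S_j})$ for every $j$ and every clustering $\F$. Taking $\F$ optimal and applying~\eqref{eq:refine} to it gives, as in~\cite{adk,jsb,phg},
\begin{equation}
\label{eq:each}
J(\C_{S_j})\le\alpha\jopt(m)\qquad(1\le j\le r).
\end{equation}

\subsection{Results}

\begin{theorem}[Approximation]
\label{thm:main}
If Step~1 has guarantee $\alpha$, then
\begin{enumerate}
\item $J(\C)\le r\alpha\jopt(m)$ if $d(x,y)=(x-y)^2$;
\item $J(\C)\le 2r\alpha\jopt(m)$ if $d$ is a metric.
\end{enumerate}
\end{theorem}

For groups of size $t$ we have $r=m/t=2^{\log_2(m/t)}$, and with $\alpha=\alpha_t$ this is Theorem~3.1 of~\cite{jsb}.

\subsection{Analysis: Theorem~\ref{thm:main}, both cases}
\label{sec:proof}
Fix $\C$. Independently for each dimension $i$, pick one of its clusters $I$ with probability $|I|/n_i$, and draw $u_i$ and $v_i$ independently and uniformly from $I$. For $S\subseteq[m]$, let $a_S$ be the entry of $\mx A$ whose $i$th index is $v_i$ for $i\in S$ and $u_i$ for $i\notin S$. Define the \emph{pairwise cost}
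\[
W(S)=\E d(a_\emptyset,a_S).
\]

\begin{lemma}[Subadditivity]
\label{lem:sub}
If $S$ and $T$ are disjoint, then $W(S\cup T)\le W(S)+W(T)$.
\end{lemma}
\begin{proof}
Swapping $u_i$ with $v_i$ in any fixed set of dimensions preserves the distribution of $(u,v)$. Swapping in $S$, in $S$, and in $T$, respectively, gives
\[
\E d(a_S,a_T)=W(S\cup T),\qquad
\E d(a_S,a_{S\cup T})=W(T),\qquad
\E d(a_T,a_{S\cup T})=W(S).
\]
Apply~\eqref{eq:four} to $(w,x,y,z)=(a_\emptyset,a_S,a_{S\cup T},a_T)$ and take expectations. The result is $2W(S\cup T)\le2W(S)+2W(T)$.
\end{proof}

\begin{lemma}[Pairs and centers]
\label{lem:pairs}
Let $c=2$ for squared distance and $c=1$ for a metric. Then
\[
c\,J(\C_S)\le W(S)\le2J(\C_S).
\]
\end{lemma}
\begin{proof}
The position $u$ falls in a given block $B$ of $\C_S$ with probability $|B|/N$. Conditioned on this event, $X=a_\emptyset$ and $Y=a_S$ are the entries at two independent uniform positions of $B$. By~\eqref{eq:obj}, it therefore suffices to show for such $X,Y$ that
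\[
c\inf_\mu\E d(X,\mu)\ \le\ \E d(X,Y)\ \le\ 2\inf_\mu\E d(X,\mu).
\]
For squared distance, all three terms equal $2\operatorname{Var}X$. For a metric, the left inequality holds because each value of $Y$ is a candidate for $\mu$, and the right one because $d(X,Y)\le d(X,\mu)+d(Y,\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two lemmas and~\eqref{eq:each} give
\begin{equation}
\label{eq:chain}
c\,J(\C)\ \le\ W([m])\ \le\ \sum_{j=1}^rW(S_j)\ \le\ 2\sum_{j=1}^rJ(\C_{S_j})\ \le\ 2r\alpha\jopt(m).
\end{equation}
Divide by $c$.
\end{proof}

\subsection{Theorem~\ref{thm:main} with Bregman divergences}
The reduction in~\cite{jsb} from Bregman divergences to squared distance carries over. Let $B_f(x,y)=f(x)-f(y)-f'(y)(x-y)$ for a differentiable, strictly convex $f$. Assume that for some $0<\sigma_L\le\sigma_U$,
\[
\sigma_LB_f(x,y)\le(x-y)^2\le\sigma_UB_f(x,y)
\]
on the convex hull of the entries of $\mx A$. The identity $\E B_f(X,\mu)=\E B_f(X,\E X)+B_f(\E X,\mu)$ shows that block means are optimal centers for $B_f$, as they are for squared distance. The corresponding objectives $J_f$ and $J_2$ thus satisfy $\sigma_LJ_f\le J_2\le\sigma_UJ_f$ on every sub-clustering. The first three inequalities of~\eqref{eq:chain} hold for any $\C$, and~\eqref{eq:each} holds for any divergence. So if Step~1 has guarantee $\alpha$ for $J_f$, then
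\[
J_f(\C)\le\frac1{\sigma_L}\sum_jJ_2(\C_{S_j})
\le\frac{\sigma_U}{\sigma_L}\sum_jJ_f(\C_{S_j})
\le\frac{\sigma_U}{\sigma_L}\,r\alpha\min_\F J_f(\F).
\]

\subsection{Implications}
The same steps cover the other objectives discussed in~\cite{jsb}; Table~\ref{tab:bounds} lists the factors. Each bound goes through a sum over the groups. Hence, if Step~1 is randomized and has guarantee $\alpha$ in expectation, the bounds hold in expectation too.

\subsubsection{Hilbertian divergences}
Let $d(x,y)=\|\Phi(x)-\Phi(y)\|^2$, where $\Phi$ maps into a Hilbert space. The two identities used for squared distance, in Proposition~\ref{prop:four} and Lemma~\ref{lem:pairs}, hold for squared Hilbert norms. The factor is therefore $r\alpha$ when centers range over the Hilbert space, as in kernel k-means.

\subsubsection{$\ell_p$ norms}
For $d(x,y)=|x-y|^p$ with $1\le p<\infty$, the normalized $\ell_p$ error is $J^{1/p}$. Minkowski's inequality along $a_\emptyset,a_S,a_{S\cup T}$ shows that $W^{1/p}$ is subadditive. Since $|X-Y|^p\le2^{p-1}(|X-\mu|^p+|Y-\mu|^p)$, the proof of Lemma~\ref{lem:pairs} gives $J(\C_S)\le W(S)\le2^pJ(\C_S)$. Thus $J(\C)^{1/p}\le2\sum_jJ(\C_{S_j})^{1/p}$, and a guarantee $\alpha$ for the $\ell_p$ error becomes $2r\alpha$.

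\subsubsection{Relaxed metrics}
Let $d$ be symmetric with $d(x,y)\le\lambda(d(x,z)+d(z,y))$ for some $\lambda\ge1$. The same path gives $W(S\cup T)\le\lambda(W(S)+W(T))$, and the proof of Lemma~\ref{lem:pairs} gives $J(\C_S)\le W(S)\le2\lambda J(\C_S)$. Merging the groups along a binary tree of depth $\lceil\log_2r\rceil$ yields the factor $2r\alpha\lambda^{1+\lceil\log_2r\rceil}$.

A footnote to Theorem~3.1 of~\cite{jsb} asserts without proof that the metric factor need only be multiplied by $\lambda$. Section~\ref{sec:example} shows that this assertion is false.

\begin{table}[ht]
\centering
\caption{Factors for CoTeC with $r$ groups, each clustered with guarantee $\alpha$.}
\label{tab:bounds}
\smallskip
\begin{tabular}{l|l}
Objective & Approximation factor\\
\hline
Squared Euclidean or squared Hilbert distance & $r\alpha$\\
Metric or $\ell_p$ norm & $2r\alpha$\\
Bregman divergence & $r\alpha\,\sigma_U/\sigma_L$\\
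$\lambda$-relaxed metric & $2r\alpha\lambda^{1+\lceil\log_2r\rceil}$\\
\hline
\end{tabular}
\end{table}

\section{A worst-case example}
\label{sec:example}
Let $m\ge2$, $t=1$ and all $k_i=2$. Index dimension $i$ by the four pairs $(\xi_i,\eta_i)\in\{\pm1\}^2$, and take the entries
\[
a=\xi_1+\cdots+\xi_m+\eta_1\cdots\eta_m,
\]
with $d(x,y)=|x-y|^p$ for some $p\ge2$.

Consider clustering dimension $i$ alone. Fixing all other indices leaves a fiber of four entries. Up to an additive constant these are $\xi_i+\eta_i$ in half of the fibers and $\xi_i-\eta_i$ in the rest. Clustering by $\xi_i$ or by $\eta_i$ has objective $1$, since each block consists of two entries that differ by $2$. Every other partition into at most two clusters joins some $(\xi,\eta)$ with $(-\xi,-\eta)$. These two entries differ by $4$ in half of the fibers, so the objective is at least $\frac12\cdot\frac14\cdot2\cdot2^p\ge1$.

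An exact Step~1 may therefore cluster every dimension by $\eta_i$. In each resulting block the entries are $\sum_i\xi_i$ plus a constant, and that constant is an optimal center by symmetry and convexity. Clustering every dimension by $\xi_i$ instead has objective $1$, which is optimal by~\eqref{eq:refine}. Hence, for independent uniform signs $\xi_i$,
\[
\frac{J(\C)}{\jopt(m)}=\E|\xi_1+\cdots+\xi_m|^p=
\begin{cases}
m,&p=2,\\
3m^2-2m,&p=4.
\end{cases}
\]
The case $p=2$ shows that the Euclidean factor is tight for every $m$. Tightness for co-clustering appears in~\cite{jsbalt}, and an analogue for the higher-order SVD in~\cite{fg}. For $p=4$, the divergence is an $8$-relaxed metric. The ratio exceeds $2\lambda m=16m$ for $m\ge7$ and grows quadratically, so no bound linear in $m$ holds for this divergence.

\section{Conclusions}
Both cases of the guarantee of Jegelka, Sra and Banerjee follow from the subadditivity of the pairwise cost, which is the four-point inequality averaged over a random rectangle of positions. The proof also locates the factor of two between the cases. For squared distance the pairwise cost is exactly twice the objective, whereas for a metric it lies between the objective and twice the objective. The Euclidean constant cannot be improved. We make no such claim for the metric constant, for which sharper values are known for matrices~\cite{adk,phg}.

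\end{document}
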